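\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{rmk}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\corr}{corr}

\title{Single World Independence And Simulation From\\ A Shared Table Of Random Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A structural equation model with independent errors describes a simulation in which each variable has its own random numbers. We ask what kind of simulation is described by the larger FFRCISTG model, which underlies single world intervention graphs (SWIGs). Suppose that the variables draw in turn from one table of random numbers, at adaptively chosen addresses, and that no entry is used twice. We show that such simulations obey the single world independences and generate a dense subset of the laws that do. On a complete graph they generate every strictly positive FFRCISTG law exactly. The same holds on any graph if the order of reading may be planned for the intervention. In contrast, hidden confounders removed in context specific SWIGs, and simulations that read the table in a fixed order, obey a cross-world correlation inequality that the FFRCISTG model violates by an unbounded factor.
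\end{abstract}

\section{Introduction}

Two counterfactual models are commonly attached to a directed acyclic graph (DAG). The non-parametric structural equation model with independent errors (NPSEM-IE) of \citet{pearl} makes the entire response functions of different variables independent. The finest fully randomized causally interpretable structured tree graph (FFRCISTG) model of \citet{robins} asks only for independence among counterfactuals that belong to one hypothetical world. These are the independences displayed by the single world intervention graphs (SWIGs) of \citet{swig}. The two models agree about experiments, but not about cross-world quantities. For instance, the pure direct effect is identified by the first and only bounded by the second \citep{rr}.

The NPSEM-IE comes with an account of how it could be true. As \citet[Section 2.2]{srr} point out, it is what one obtains by simulating the variables one after another, each with a separately generated error. The FFRCISTG model is instead motivated by what experiments could verify. This invites the objection that no plausible process produces independence in every single world without also producing it across worlds.

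The existing replies are examples. In the river blindness example of \citet[Section 4.5]{srr} and \citet[Section 2.5]{rrs}, a hidden variable affects the mediator under one treatment and the outcome under the other. It is therefore a confounder in no single world, as can be seen by drawing a separate SWIG for each treatment value. \citet{ad} also discuss failures of cross-world independence that involve no intermediate confounding, and \citet{srrs} give a formal theory of context specific SWIGs. In the simulation literature, \citet{bpk} observe that programs reading one stream of random numbers are correct within each scenario, but attach a given number to different events in different scenarios. These works do not determine how much of the FFRCISTG model such mechanisms cover. As far as we know, it has not been asked whether some mechanism covers all of it.

In this paper we answer that question. We first show that the river blindness mechanism and the single stream are both too narrow. If $C$ is a matrix of correlations between the variables of two worlds, the FFRCISTG model requires $C$ to have operator norm at most one. Both mechanisms require this of the matrix of \emph{absolute} correlations, and a population with nine response types already violates the requirement.

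We then show that one further freedom is enough: a simulation may leave some entries of the table unread and return to them later. Single world independence still holds for every choice of structural equations, simply because no entry is used twice. Our main result is the converse. With one fixed set of equations for each set of causal kernels, varying only the order of reading gives a dense subset of the FFRCISTG laws with those kernels, including every law in the relative interior. Thus, up to closure, the NPSEM-IE says that a random number belongs to the same variable in all worlds, while the FFRCISTG model says that in each world it belongs to at most one.

\section{Counterfactual Models And Shared Table Simulations}

\subsection{The FFRCISTG Model With Given Kernels}

Let $V_1,\ldots,V_K$ have finite state spaces $\X_1,\ldots,\X_K$, and put $\pre_i=\{1,\ldots,i-1\}$. A DAG $\G$ is given by parent sets $\pa_i\subseteq\pre_i$. A \emph{world} is an element $x$ of $\X=\X_1\times\cdots\times\X_K$. We write $V_i(x)=V_i(x_{\pre_i})$ for the natural value of $V_i$ when its predecessors are set to $x_{\pre_i}$. By a \emph{law} we mean a joint distribution of all these counterfactuals. Distances between laws are in total variation.

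Given kernels $p=\{p_i(v_i\mid x_{\pa_i})\}$, let $\M(p)$ be the set of laws $P$ such that
\begin{equation}\label{eq:sw}
P\big(V_1(x)=v_1,\ldots,V_K(x)=v_K\big)=\prod_{i=1}^K p_i(v_i\mid x_{\pa_i})
\quad\text{for all }x,v\in\X .
\end{equation}
Let $\M_\G(p)$ consist of those laws in $\M(p)$ for which, in addition,
\begin{equation}\label{eq:excl}
V_i(x)=V_i(x')\ \text{ almost surely, whenever } x_{\pa_i}=x'_{\pa_i}.
\end{equation}
The FFRCISTG model for $\G$ is the union of the sets $\M_\G(p)$ over $p$. The union of the sets $\M(p)$ is its population version, in which a missing edge only rules out an effect on distributions \citep[Section 6.2]{srr}. The two coincide when $\G$ is complete.

For fixed $p$ the constraints are linear, so $\M(p)$ and $\M_\G(p)$ are polytopes. A law in $\M(p)$ is in the relative interior if it gives positive probability to every configuration of the variables $V_i(x_{\pre_i})$. The same is true of $\M_\G(p)$ and the variables $V_i(x_{\pa_i})$. We call such laws \emph{strictly positive}.

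\subsection{Samplers And Schedulers}

A \emph{table} is a sequence $U_1,U_2,\ldots$ of independent entries with a common distribution $\mu$. A simulation has two further components.

For each $i$ and $x_{\pa_i}$ there is a \emph{sampler}, which plays the part of a structural equation. It accepts inputs one at a time until it stops and returns an element of $\X_i$. It has access to nothing else. We assume that it stops almost surely on independent inputs from $\mu$, and write $p_i(\cdot\mid x_{\pa_i})$ for the distribution of its output.

The \emph{scheduler} supplies the inputs, in stages $i=1,\ldots,K$. During stage $i$ it knows $x_{\pre_i}$ and the entries opened so far. At each move it selects an unopened address and declares, \emph{before seeing the entry}, whether the entry will be delivered to the current sampler or merely inspected. It then opens the entry. The stage ends when the sampler stops, and the output is $V_i(x)$. All rules are measurable, and each stage is required to end almost surely.

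Running all worlds on the same table defines a law, which we say is \emph{generated} by the simulation.\footnote{A variable that is intervened on is sampled and then overwritten, as in a SWIG. For any other variable, $x_i$ is taken to be the output of stage $i$. This reproduces recursive substitution, and is possible because the scheduler does not need $x_i$ before stage $i+1$.} If each variable is always served from its own fixed list of addresses, the law is in the NPSEM-IE. A \emph{stream} is a simulation whose scheduler always opens the lowest unopened address.

\begin{exa}
Consider a stream for a treatment $A$, mediator $M$ and outcome $Y$, in which every opened entry is delivered. Let each sampler use one entry, except that the sampler for $M$ uses two when $a=0$. Then $U_3$ is an input to both $M(0)$ and $Y(1,m)$. These variables are typically dependent, so the NPSEM-IE fails.
\end{exa}

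\begin{prop}\label{prop:sound}
For every $\mu$, all samplers and every scheduler, the generated law lies in $\M(p)$.
\end{prop}

In words, single world independence needs no tuning of the equations or of $\mu$. This is an instance of the impossibility of gambling systems \citep{doob}; see \citet{kallenberg} for predictable sampling in general.

\begin{proof}
Fix $x$, and extend the run by letting the scheduler deliver unopened entries forever after stage $K$. The event that move $s$ opens address $j$, and on this event the values opened earlier, are determined by entries other than $U_j$. Summing over $j$ shows that the value opened at move $s$ has distribution $\mu$ and is independent of the earlier ones. Whether move $s$ is the $r$th delivery is determined by those earlier values. Summing over $s$ shows that each delivered value has distribution $\mu$ and is independent of everything opened before it. Hence
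\begin{equation}\label{eq:fresh}
P\big(V_i(x)=v_i\mid\text{entries opened before stage }i\big)=p_i(v_i\mid x_{\pa_i}).
\end{equation}
These entries determine the earlier outputs, so (\ref{eq:sw}) follows.
\end{proof}

\section{Context Specific SWIGs, Streams And A Cross-World Inequality}

We first state the river blindness mechanism in general form. Say that a law has a \emph{context specific explanation} if it is the law of the counterfactuals $V_i(x)$ in an NPSEM-IE with finitely many additional hidden variables, and if for each world $x$ the SWIG obtained by splitting $V_1,\ldots,V_K$ has an edge subgraph $\G_x$ such that:
\begin{itemize}
\item[(a)] the distribution of the random vertices factorizes according to $\G_x$;
\item[(b)] $V_1(x),\ldots,V_K(x)$ are pairwise d-separated in $\G_x$, that is, no two of them have a common random ancestor.
\end{itemize}
The hidden variables may have arbitrary standard Borel state spaces and may have observed parents. An edge may be deleted because it has no effect on a conditional distribution, even if it has effects on individuals.

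Fix two worlds $x,x'$ and real functions $g_i,h_j$ on the state spaces. Define
\[
C_{ij}=\corr\big(g_i(V_i(x)),\,h_j(V_j(x'))\big),
\]
leaving out rows and columns with zero variance. Let $|C|$ be the matrix with entries $|C_{ij}|$, and let $\|\cdot\|$ be the operator norm. Under (\ref{eq:sw}), $C$ is the matrix of inner products between two orthonormal families, so $\|C\|\le1$.

\begin{thm}\label{thm:ineq}
If a law has a context specific explanation, or is generated by a stream, then $\big\|\,|C|\,\big\|\le1$.
\end{thm}

In the mediation setting, take $C$ to be the correlations of $(M(0),Y(0,m))$ with $(M(1),Y(1,m))$. The theorem implies that the four absolute correlations sum to at most $2$, whereas $\|C\|\le1$ permits $2\sqrt2$.

For variables that are functions of fixed sets of independent sources, covariance restrictions of this type are known \citep{dy,kela}. We obtain them here from martingales in which only one component moves at a time, a device related to the bi-martingales of \citet{ah}.

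\begin{proof}
We first find a filtration $(\Hh_t)_{t\ge0}$, with $\Hh_0$ trivial and all counterfactuals $\Hh_\infty$-measurable, having the following property.
\begin{quote}
$(*)$ For every world $x$, all functions $g_i$ and every $t$, almost surely at most one of the martingales $\E[g_i(V_i(x))\mid\Hh_t]$, $i=1,\ldots,K$, has a nonzero increment at $t$.
\end{quote}

Given a context specific explanation, list all observed and hidden vertices as $W_1,W_2,\ldots$ in a topological order, and let $\Hh_t$ be generated by the first $t$ errors. The errors are independent, so the conditional distribution of $W_t(x)$ given $\Hh_{t-1}$ is a function of $W_1(x),\ldots,W_{t-1}(x)$. By (a) it is a kernel $\kappa_t$ depending only on the parents of $W_t(x)$ in $\G_x$. Thus $\E[g_i(V_i(x))\mid\Hh_t]$ is obtained by integrating $g_i$ against the kernels $\kappa_s$, $s>t$. The kernels of vertices that are not ancestors of $V_i(x)$ in $\G_x$ integrate to one.\footnote{A vertex counts as its own ancestor.} The expression is therefore the same at $t-1$ and $t$ unless $W_t(x)$ is such an ancestor. Now (b) gives $(*)$.

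For a stream, let $\Hh_t=\sigma(U_1,\ldots,U_t)$. The event that $U_t$ is opened during stage $i$ belongs to $\Hh_{t-1}$. On this event the outputs of earlier stages are already known at time $t-1$. By (\ref{eq:fresh}), the output of a later stage $j$ has conditional distribution $p_j(\cdot\mid x_{\pa_j})$ at both times $t-1$ and $t$. So only the $i$th martingale can move. If the run has already finished, none moves.

Now standardize $g_i(V_i(x))$ and $h_j(V_j(x'))$, and let $\Delta_{ti}$ and $\Delta'_{tj}$ be their martingale increments. Orthogonality of increments gives $C_{ij}=\sum_t\E[\Delta_{ti}\Delta'_{tj}]$ and $\sum_t\E[\Delta_{ti}^2]=\sum_t\E[(\Delta'_{tj})^2]=1$. For vectors $\alpha,\beta$ with nonnegative entries,
\begin{align*}
\sum_{i,j}\alpha_i\beta_j|C_{ij}|
&\le\sum_t\E\Big[\Big(\sum_i\alpha_i|\Delta_{ti}|\Big)\Big(\sum_j\beta_j|\Delta'_{tj}|\Big)\Big]\\
&\le\Big(\sum_{t,i}\alpha_i^2\,\E[\Delta_{ti}^2]\Big)^{1/2}
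\Big(\sum_{t,j}\beta_j^2\,\E[(\Delta'_{tj})^2]\Big)^{1/2}=\|\alpha\|\,\|\beta\|.
\end{align*}
The second line is the Cauchy--Schwarz inequality, where $(*)$ removes the cross terms from each square. The norm of a nonnegative matrix is attained on nonnegative vectors, which completes the proof.
\end{proof}

\begin{exa}\label{exa:nine}
Let $(M(0),Y(0))$ be uniform on the grid $\{-1,0,1\}^2$. Obtain $(M(1),Y(1))$ by fixing the center of the grid and moving each of the other eight points one place counterclockwise. Put $Y(a,m)=Y(a)$, and let $A$ be an independent fair coin. The rotation permutes the grid, so $M(a)$ and $Y(a,m)$ are independent for each $a$. The law is thus in the FFRCISTG model for the complete DAG on $(A,M,Y)$. Each variance is $6/9$ and each cross-world covariance is $\pm4/9$, giving
\[
C=\frac23\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad\big\|\,|C|\,\big\|=\frac43 .
\]
Hence neither this law nor any law near it has a context specific explanation or is generated by a stream. For a strictly positive example, mix in the uniform law on all configurations with a positive weight less than $1/4$.
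\end{exa}

\begin{prop}
For the DAG in which a binary treatment is the only parent of $r$ outcomes, every $r\times r$ matrix $C$ with $\|C\|\le1$ is a limit of cross-world correlation matrices of FFRCISTG laws with finite state spaces. If $r$ is a power of two, $\big\|\,|C|\,\big\|$ therefore comes arbitrarily close to $\sqrt r$.
\end{prop}

\begin{proof}
Since $\|C\|\le1$, there are jointly Gaussian standard vectors $Y(0),Y(1)\in\mathbb{R}^r$ with cross-covariance $C$. Take the treatment to be independent of them. Rounding each coordinate to a finite grid preserves independence within each vector, and the rounded variables converge in $L^2$ along suitable grids. For the last claim, take $C$ to be a Hadamard matrix divided by $\sqrt r$.
\end{proof}

\section{Generating The FFRCISTG Model}

Theorem \ref{thm:ineq} rests on a single order of revealing the randomness that serves all worlds. We now show that once the order may vary, no restriction beyond (\ref{eq:sw}) remains, up to closure.

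From here on $\mu$ is uniform on $[0,1]$ and the samplers are fixed as follows. Partition $[0,1)$ into half-open intervals $I_i(v_i\mid x_{\pa_i})$ of lengths $p_i(v_i\mid x_{\pa_i})$. The \emph{digit sampler} turns each successive pair $(u,u')$ of inputs into the bit $1\{u<u'\}$. It treats these bits as the binary digits of a uniform variable. It stops and returns $v_i$ as soon as the dyadic interval determined by the digits lies within $I_i(v_i\mid x_{\pa_i})$.

\begin{thm}\label{thm:main}
For all kernels $p$, the laws generated by the digit samplers, as the scheduler varies, form a dense subset of $\M(p)$ that contains its relative interior. In particular, every FFRCISTG law is a limit of generated laws, and for a complete DAG every strictly positive FFRCISTG law is generated exactly.
\end{thm}

When $\G$ has missing edges, the simulations in Theorem \ref{thm:main} satisfy (\ref{eq:sw}) exactly, but may violate (\ref{eq:excl}) with arbitrarily small probability. This can be avoided if each world is given its own order of reading in advance, just as it was given its own graph $\G_x$ above. Call a simulation \emph{planned} if the scheduler knows all of $x$ from the start and the outputs satisfy (\ref{eq:excl}). The proof of Proposition \ref{prop:sound} treats one world at a time, so planned simulations generate laws in $\M_\G(p)$.

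\begin{thm}\label{thm:planned}
For every DAG $\G$ and all kernels $p$, the laws generated by planned simulations with the digit samplers form a dense subset of $\M_\G(p)$ that contains its relative interior. If the probabilities in $p$ are dyadic rationals, every law in $\M_\G(p)$ is generated exactly.
\end{thm}

Density has the following immediate consequence.

\begin{cor}
Let $\theta$ be a continuous function of the law, such as the mean of a nested counterfactual. Its infimum and supremum over simulations with kernels $p$ are its sharp bounds over $\M(p)$. Over planned simulations they are its sharp bounds over $\M_\G(p)$.
\end{cor}

In words, an analyst who knows the kernels and the samplers, and knows that random numbers are never reused, can in general assert the FFRCISTG bounds and nothing narrower. We prove Theorem \ref{thm:main} in the rest of this section and Theorem \ref{thm:planned} in the Appendix.

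\subsection{Coins And Mixtures}

We use two elementary abilities of a scheduler. First, group some entries into pairs $(U,U')$ and call each pair a \emph{coin}, with value $k=1\{U<U'\}$ in the two-element field $\F$. Delivering the pair in its stored order gives the sampler the digit $k$. Delivering it in reverse order gives $k+1$, almost surely. So the scheduler can deliver any digit of the form
\begin{equation}\label{eq:coin}
\text{(a bit that it already knows)}\;+\;\text{(an unopened coin)}.
\end{equation}

Second, it can begin by inspecting $U_1$ and use the result to choose among finitely many schedulers, to be run on the rest of the table. The choice is the same in all worlds. Hence the generated laws form a convex set, and so do those generated by planned simulations. A convex set in Euclidean space contains the relative interior of its closure \citep[Theorem 6.3]{rock}. In both theorems, the claim about the relative interior therefore follows from density.

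\subsection{Reduction To A Finite Population}\label{sec:reduce}

Fix $d\ge1$, put $n=Kd$, and call $\{(i-1)d+1,\ldots,id\}$ the $i$th \emph{block}. A \emph{digit system} is a jointly distributed family of random vectors $B^x\in\F^n$, $x\in\X$, such that:
\begin{itemize}
\item[(i)] each $B^x$ is uniform on $\F^n$;
\item[(ii)] for $l$ in block $i$, $B^x_l$ depends on $x$ only through $x_{\pre_i}$.
\end{itemize}
Give each variable a \emph{reserve}, an independent infinite sequence of coins that is the same in all worlds. Let $Q(B)$ be the law of the outputs when, in each world $x$, the $i$th sampler receives block $i$ of $B^x$ followed by its reserve.

\begin{prop}\label{prop:digits}
For every $P\in\M(p)$ there is a digit system such that $Q(B)$ is within $2^{-d}|\X|\sum_i|\X_i|$ of $P$. If all probabilities in $p$ are multiples of $2^{-d}$, then $Q(B)=P$. If $P\in\M_\G(p)$, the system can be chosen to satisfy {\rm(ii)} with $\pa_i$ in place of $\pre_i$.
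\end{prop}

\begin{proof}
Draw the counterfactuals from $P$. Given them, draw independent variables $\varepsilon_i(x_{\pre_i})$, each uniform on the interval $I_i(V_i(x)\mid x_{\pa_i})$. By (\ref{eq:sw}), the $K$ variables belonging to a given world are independent and uniform on $[0,1)$. Let block $i$ of $B^x$ consist of the first $d$ digits of $\varepsilon_i(x_{\pre_i})$. Then (i) and (ii) hold.

On these digits the sampler returns $V_i(x)$, unless the corresponding dyadic interval has an endpoint of the partition in its interior. That event has probability at most $|\X_i|2^{-d}$, and is empty in the dyadic case. A union bound gives the first two claims. For the third, draw just one variable $\varepsilon_i$ for each value of $x_{\pa_i}$.
\end{proof}

The distributions of digit systems, with either form of (ii), form a polytope defined by rational linear constraints. Each is thus a finite mixture of distributions with rational probabilities. Since $Q(B)$ is affine in the distribution of $B$ and mixtures can be generated, it suffices to treat the rational case. There $B^x=b^x(R)$, where $R$ is uniform on a finite set $\Omega$ and each map
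\[
b^x:\Omega\to\F^n
\]
has fibers of equal size. We call $(\Omega,b)$ a \emph{population}.

It remains to define one uniformly distributed unit $R$ as a function of the table, in such a way that in every world the digits of $b^x(R)$ can be delivered in order. The scheduler cannot first find out which unit was drawn, because it has no way to make a sampler receive a digit that is already known.

\subsection{Postponing Coins}

\begin{prop}\label{prop:online}
For every population and every $\delta>0$ there are a uniform $R\in\Omega$, determined by finitely many entries, and a scheduler with the following property. With probability at least $1-\delta$, in every world $x$ and for $l=1,\ldots,n$ in turn, it expresses $b^x_l(R)$ in the form {\rm(\ref{eq:coin})} and then opens that coin. Its moves up to step $l$ depend on $x$ only through the functions $b^x_1,\ldots,b^x_l$.
\end{prop}

The idea is to select $R$ by shuffling the population many times. For each world, a few rounds of the shuffle happen to act on that world's digits by simple addition. The scheduler postpones those rounds and inspects the others.

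\begin{proof}
Identify $\Omega$ with $\F^n\times\{1,\ldots,q\}$. For $k\in\F^n$ and $\omega=(z,j)$ write $\omega+k=(z+k,j)$. Let disjoint parts of the table encode uniform permutations $\pi_1,\ldots,\pi_{T+1}$ of $\Omega$, vectors $k^1,\ldots,k^T$ of $n$ coins each, and $n$ spare coins. Fix $\omega_0\in\Omega$ and define
\[
\sigma_1=\pi_1,\qquad\sigma_{t+1}(\omega)=\sigma_t\big(\pi_{t+1}(\omega)+k^t\big),\qquad R=\sigma_{T+1}(\omega_0).
\]
Since $\pi_{t+1}$ is uniform and independent of $(\sigma_1,\ldots,\sigma_t,k^t)$, the permutations $\sigma_t$ are independent and uniform. In particular $R$ is uniform.

Fix a world $x$. Call round $t\le T$ \emph{aligned for digit $l$} if
\begin{equation}\label{eq:aligned}
b^x_l\big(\sigma_t(\omega+k)\big)=b^x_l\big(\sigma_t(\omega)\big)+k_l
\quad\text{for all }\omega\in\Omega,\ k\in\F^n .
\end{equation}
Let $S_l$ be the set of rounds aligned for each of the digits $1,\ldots,l$, with $S_0=\{1,\ldots,T\}$. The fibers of $b^x$ have equal size, so some permutation maps $\{z\}\times\{1,\ldots,q\}$ onto the fiber over $z$, for every $z$. If $\sigma_t$ is this permutation then $t\in S_n$. Consequently
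\[
P(S_n=\emptyset\text{ in some world})\le|\X|\,\big(1-1/|\Omega|!\big)^T,
\]
and we choose $T$ to make this at most $\delta$.

The scheduler first inspects all the $\pi_t$. It then maintains the following invariant: \emph{after step $l$ it knows $S_l$, and the coins $k^t_j$ with $t\in S_l$ and $j>l$ are unopened.} This holds for $l=0$.

For step $l$, put $\varphi_t=b^x_l\circ\sigma_t$, so that $\varphi_{t+1}(\omega)=\varphi_t(\pi_{t+1}(\omega)+k^t)$. The scheduler passes through the rounds in order, computing functions $\psi_t:\Omega\to\F$ such that
\begin{equation}\label{eq:track}
\varphi_t=\psi_t+\sum_{s\in S_l,\ s<t}k^s_l .
\end{equation}
It starts with $\psi_1=b^x_l\circ\pi_1$. Condition (\ref{eq:aligned}) is unaffected by adding a constant to $\varphi_t$. So on reaching round $t$, the scheduler can decide from $\psi_t$ and $S_{l-1}$ whether $t\in S_l$.
\begin{itemize}
\item If $t\in S_l$, it opens nothing and puts $\psi_{t+1}=\psi_t\circ\pi_{t+1}$. Then (\ref{eq:track}) holds at $t+1$, by (\ref{eq:aligned}).
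\item If $t\notin S_l$, it inspects whatever coins of $k^t$ are still unopened and puts $\psi_{t+1}(\omega)=\psi_t(\pi_{t+1}(\omega)+k^t)$. Again (\ref{eq:track}) holds at $t+1$.
\end{itemize}
At the end of the pass,
\[
b^x_l(R)=\psi_{T+1}(\omega_0)+\sum_{s\in S_l}k^s_l .
\]
The first term is known. The coins in the sum are unopened, because $S_l\subseteq S_{l-1}$ and the pass did not touch the rounds in $S_l$. If $S_l$ is nonempty, the scheduler inspects all but the last of these coins. Then $b^x_l(R)$ has the form (\ref{eq:coin}) and can be delivered. If $S_l$ is empty, it uses a spare coin instead. In either case the invariant holds after step $l$. The step used $x$ only through $b^x_l$ and the results of earlier steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given a population, carry out the steps in block $i$ during stage $i$, and then serve the sampler from its reserve, stored in a separate part of the table. If a sampler stops before its block is exhausted, complete the remaining steps at the start of the next stage, inspecting in place of delivering. By (ii), the moves in stage $i$ depend on $x$ only through $x_{\pre_i}$, so this is a valid scheduler. By Proposition \ref{prop:online}, the generated law is within $\delta$ of $Q(B)$. Mixing extends this to all digit systems. Letting $\delta\to0$ and $d\to\infty$ in Proposition \ref{prop:digits} shows that every law in $\M(p)$ is a limit of generated laws. These laws lie in $\M(p)$ by Proposition \ref{prop:sound}, and convexity gives the relative interior.
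\end{proof}

\section{Conclusion}

The FFRCISTG model, though motivated by what can be verified, also has a description in terms of how data are generated. Up to closure, it consists of the counterfactual laws that result when variables share a supply of random numbers and none is used twice. Confounders that are switched off by the intervention account for only part of the model, and an analyst who believes in that explanation is committed to additional cross-world inequalities.

Two exactness questions remain open. We do not know whether all boundary laws are attained in Theorem \ref{thm:main}, or in Theorem \ref{thm:planned} when the kernels are not dyadic. Our schedulers also read a very large number of entries, and we have not tried to minimize it.

\section{Appendix}

The shuffle in Proposition \ref{prop:online} fails when no round is aligned. To prove Theorem \ref{thm:planned} we replace it by a construction in which some round can always be postponed.

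\subsection{A Shuffle That Always Aligns}

The search through nested cosets in the next proof follows the pattern of winning strategies for blind rotating-table games \citep{bem}.

\begin{prop}\label{prop:always}
Let the group $\F^n$ act on a finite vector space $L$ over $\F$ by linear maps $\rho_k$. There is a function $w$ of finitely many coins, with values in $L$, having the following property. Given any $c\in L$, one can adaptively inspect all but $n$ of the coins and compute $z\in L$ such that
\[
w+c=\rho_k z,
\]
where $k\in\F^n$ is the vector of unopened coins.
\end{prop}

\begin{proof}
Let $N=\dim L$. The maps $\rho_k+\mathrm{id}$ commute and have square zero, so they are simultaneously strictly triangular. That is, there are subspaces $L=L_0\supset L_1\supset\cdots\supset L_N=\{0\}$ with $(\rho_k+\mathrm{id})L_j\subseteq L_{j+1}$ for all $k$ and all $j<N$. List the elements of $L$ as $c_1,\ldots,c_T$, where $T=2^N$, so that each coset of each $L_j$ occupies consecutive positions. With vectors $k^1,\ldots,k^T$ of $n$ coins each, define
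\[
y_{T+1}=0,\qquad y_t=c_t+\rho_{k^t}(y_{t+1}+c_t),\qquad w=y_1 .
\]
Given $c$, define also
\[
e_1=c,\qquad e_{t+1}=c_t+\rho_{k^t}(e_t+c_t).
\]
Each $\rho_k$ is an involution, so $y_t+e_t=\rho_{k^t}(y_{t+1}+e_{t+1})$. Hence
\begin{equation}\label{eq:telescope}
w+c=\rho_{k^1+\cdots+k^T}\,e_{T+1}.
\end{equation}

We claim that $e_t=c_t$ for some $t$, whatever the values of the coins. More generally, let $D$ be a coset of $L_j$, and suppose that $e_t\in D$ at the first position occupied by $D$. We show by downward induction on $j$ that $e_t=c_t$ at some position occupied by $D$. For $j=N$ this is immediate. For $j<N$, whenever $e_t$ and $c_t$ both lie in $D$ we have
\[
e_{t+1}+e_t=(\rho_{k^t}+\mathrm{id})(e_t+c_t)\in L_{j+1}.
\]
So throughout the positions occupied by $D$, $e_t$ stays in a single coset $D'\subset D$ of $L_{j+1}$. In particular $e_t\in D'$ at the first position occupied by $D'$, and the induction hypothesis applies. Taking $D=L$ proves the claim.

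Let $\tau$ be the first $t$ with $e_t=c_t$. Since $e_t$ depends only on $k^1,\ldots,k^{t-1}$, inspecting the rounds in order identifies $\tau$ before $k^\tau$ is opened. Moreover $e_{\tau+1}=c_\tau$ for every value of $k^\tau$. We can therefore skip round $\tau$, inspect all later rounds, and compute $e_{T+1}$. By (\ref{eq:telescope}), the conclusion holds with $k=k^\tau$ and $z=\rho_{k'}e_{T+1}$, where $k'=\sum_{t\ne\tau}k^t$.
\end{proof}

\subsection{Proof Of Theorem \ref{thm:planned}}

By Section \ref{sec:reduce} and convexity, it suffices to generate $Q(B)$ exactly for a population $(\Omega,b)$ satisfying (ii) with $\pa_i$ in place of $\pre_i$.

The fibers of $b^x$ have equal size. So for each world $x$ we can choose an action $(k,\omega)\mapsto k\cdot_x\omega$ of $\F^n$ on $\Omega$ with
\[
b^x(k\cdot_x\omega)=b^x(\omega)+k .
\]
Let $L$ be the vector space over $\F$ with basis $Z=\{\delta_\omega:\omega\in\Omega\}$, and extend each action linearly by $\rho^x_k\delta_\omega=\delta_{k\cdot_x\omega}$. The set $Z$ is invariant under all these actions. Let $w^x$ be the function given by Proposition \ref{prop:always} for $\rho^x$.

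A \emph{trial} uses disjoint parts of the table to hold a uniform element $u\in L$ and one set of coins for each $w^x$. Its result is
\[
v=u+\sum_{x\in\X}w^x,
\]
which is uniform on $L$. Let the table hold an infinite sequence of independent trials, together with the reserves. Almost surely some trial has $v\in Z$. Define $R$ by $v=\delta_R$ in the first such trial. Then $R$ is uniform on $\Omega$ and independent of the reserves.

In world $x$ the scheduler treats the trials in order. In each it inspects $u$ and the coins of $w^{x'}$ for all $x'\ne x$, and applies Proposition \ref{prop:always} with $c=u+\sum_{x'\ne x}w^{x'}$. It thus learns $z$ such that $v=\rho^x_kz$, with $k$ unopened. By invariance, $v\in Z$ if and only if $z\in Z$. So it knows whether the trial succeeded without opening $k$. If the trial failed, it moves to the next. If $z=\delta_\omega$, then $R=k\cdot_x\omega$ and
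\[
b^x(R)=b^x(\omega)+k .
\]
Every digit of $b^x(R)$ now has the form (\ref{eq:coin}), each with its own coin. At stage $i$ the scheduler delivers block $i$ and then the $i$th reserve, until the sampler stops.

The outputs have law $Q(B)$ exactly. The $i$th output is a function of $x_{\pa_i}$, $R$ and the $i$th reserve, so (\ref{eq:excl}) holds and the simulation is planned. Proposition \ref{prop:digits} now gives density in $\M_\G(p)$, and equality when $p$ is dyadic. \qed

\begin{rmk}
In this construction all inspections precede all deliveries. Given the inspected entries, $V_1(x),\ldots,V_K(x)$ are functions of disjoint sets of independent hidden variables, and their distributions do not depend on what was inspected. Thus the river blindness explanation, that no hidden cause is shared in the context at hand, does cover a dense part of the FFRCISTG model, provided that contexts may be defined by the values of other hidden variables as well as by the intervention.
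\end{rmk}

\end{document}
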